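\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\de}{{\rm d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bG}{\mathbf G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
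\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hz}{\hat\zeta}
\newcommand{\sm}{\mathsf m}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sph}{\mathrm{sp}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\rsum}{\sideset{}{^*}\sum}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\title{On Soft Modes and Replica Symmetry Breaking in Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how the Hessian eigenvectors at a near-ground state of a spherical spin glass are oriented relative to other near-ground states.
For every mixture and every overlap $q<1$ in the support of the zero temperature Parisi measure, the displacement between any two near-ground states of overlap $q$ has the same explicit spectral measure in the high-dimensional limit.
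Under full replica symmetry breaking near overlap $1$, this measure concentrates as $q\to1$ on eigenvalues of order $(1-q)^2$, with a profile that does not depend on the model.
We also compute the spectral measure of the radial row of the Euclidean Hessian at a single near-ground state.
Its density relative to the semicircle law has one branch cut for each interval of full replica symmetry breaking; if there is none, it has one pole for each atom of the Parisi measure in $(0,1)$.
\end{abstract}

\section{Introduction}

The near-ground states of a spherical spin glass are arranged according to a Parisi measure, and the Hessian at each of them has a shifted semicircular spectrum.
Sellke \cite{Sel24} tied these two facts together.
In particular, under full replica symmetry breaking (full RSB) near overlap $1$, when near-ground states occur at all small distances from each other, the top of the spectrum touches zero.
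There are then many \emph{soft modes}, i.e.\ eigenvectors with eigenvalue close to zero.
We ask where these eigenvectors point.
Do they lead to the other near-ground states, and how many of them does it take to get there?
The bulk eigenvalues depend on the Parisi measure through a single number; do the eigenvectors know more?
We answer these questions by computing the relevant spectral measures.

Fix a \emph{mixture} $\xi(t)=\sum_{p\ge1}\gamma_p^2t^p$, always assumed nonlinear and with radius of convergence greater than $1$.
Let $\bG=(\bG^{(p)})_{p\ge1}$ consist of tensors $\bG^{(p)}\in(\bbR^N)^{\otimes p}$ whose entries are independent standard Gaussians, and put
\[
H_N(\bsig)=\sum_{p\ge1}\frac{\gamma_p}{N^{(p-1)/2}}\la\bG^{(p)},\bsig^{\otimes p}\ra .
\]
With $R(\bx,\by)=\la\bx,\by\ra/N$ denoting the overlap, $\E H_N(\bx)H_N(\by)=N\xi(R(\bx,\by))$.
The maximum of $H_N$ on $\cS_N=\{\bsig\in\bbR^N:\|\bsig\|^2=N\}$ is given by the zero temperature Parisi formula.

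\begin{proposition}[{\cite[Theorem 1]{CS17}}]
\label{prop:parisi}
As $N\to\infty$, $\max_{\cS_N}H_N/N$ converges in probability to
\begin{equation}
\label{eq:parisi}
\GS(\xi)=\min_{\zeta,L}\ \frac12\Big(\xi'(0)L+\int_0^1\xi''(t)\hz(t)\,\de t+\int_0^1\frac{\de t}{\hz(t)}\Big),
\qquad \hz(t)=L-\int_0^t\zeta(s)\,\de s.
\end{equation}
Here $\zeta:[0,1)\to[0,\infty)$ is non-decreasing and right-continuous, and $L>\int_0^1\zeta$. The minimizer is unique.
\end{proposition}

From now on $(\zeta,L)$ is the minimizer.
The \emph{Parisi measure} $\nu$ on $[0,1)$ is defined by $\nu([0,t])=\zeta(t)$.
It is finite, and $\supp(\nu)\subseteq[0,1)$ is a finite union of points and intervals (see Subsection~\ref{subsec:stationarity}).
We say $\xi$ is \emph{full RSB near $1$} if $\zeta$ is strictly increasing on some interval $(1-\eps,1)$.
The $\delta$-approximate ground states form the set
\[
A_\delta=\{\bsig\in\cS_N: H_N(\bsig)/N\ge\GS(\xi)-\delta\}.
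\]

\subsection{Main Results}

For $\bsig\in\cS_N$, let $P_{\bsig}$ be the projection onto $\bsig^\perp$.
The tangential block and the radial row of the Euclidean Hessian are
\[
W(\bsig)=P_{\bsig}\nabla^2H_N(\bsig)\big|_{\bsig^\perp},
\qquad
\bb(\bsig)=P_{\bsig}\nabla^2H_N(\bsig)\,\bsig .
\]
The Riemannian Hessian $\nabla^2_{\sph}H_N(\bsig)=W(\bsig)-R(\bsig,\nabla H_N(\bsig))I$ has the same eigenvectors as $W(\bsig)$.
Set $\omega=\sqrt{\xi''(1)}$.
The bulk spectrum of $W(\bsig)$ follows the semicircle law $\rho$ on $[-2\omega,2\omega]$.
By \cite[Proposition 1.2]{Sel24}, on $A_\delta$ the shift $R(\bsig,\nabla H_N(\bsig))$ is close to $\omega^2\hz(1)+\hz(1)^{-1}$.
This equals $2\omega$ if $\xi$ is full RSB near $1$, and the soft modes are then the eigenvectors of $W(\bsig)$ with eigenvalue near $2\omega$.

If $(\lambda_i,\bw_i)_{i<N}$ are the eigenvalues and orthonormal eigenvectors of $W(\bsig)$, the \emph{spectral measure} of $\by\in\bbR^N$ is
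\[
\sm_{\bsig}[\by]=\frac1N\sum_{i<N}\la\by,\bw_i\ra^2\,\delta_{\lambda_i}.
\]
We compare finite measures in the bounded Lipschitz distance $\dBL$.
``With probability $1-e^{-cN}$'' means with at least this probability for large $N$, where $c>0$ may depend on every parameter except $N$.

All our formulas involve one self-adjoint operator.
Let $\nu^\circ$ be the restriction of $\nu$ to $(0,1)$, let
\[
\Lambda(t)=\xi''(t)\hz(t),\qquad B(s,t)=s\wedge t-st,
\]
and define on $L^2(\nu^\circ)$
\begin{equation}
\label{eq:T}
\cT f(t)=\Lambda(t)f(t)-\int\sqrt{\xi''(t)}\,B(t,s)\sqrt{\xi''(s)}\,f(s)\,\nu(\de s).
\end{equation}
Its spectrum lies in $(0,\omega]$ by Lemma~\ref{lem:operator}.
Let $\Sigma_q$ and $\Sigma_*$ be the spectral measures of $\cT$ at the vectors
\[
\varphi_q(t)=\sqrt{\xi''(t)}\,B(q,t),\qquad \varphi_*(t)=t\sqrt{\xi''(t)} ,
\]
so that for instance $\int\theta^n\Sigma_q(\de\theta)=\la\varphi_q,\cT^n\varphi_q\ra$. Both are zero if $\nu^\circ=0$.
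Our first result decomposes the displacement between two near-ground states into the normal modes at one of them.

\begin{theorem}
\label{thm:pair}
For any $\xi$ and any $q\in\supp(\nu)$, there is an absolutely continuous measure $\Gamma_q$ on $[-2\omega,2\omega]$ characterized by
\begin{equation}
\label{eq:Gamma}
\int\frac{\Gamma_q(\de x)}{1-ux+\omega^2u^2}
=\frac{1}{(1-u\Lambda(q))^2}\Big(q(1-q)-\int\frac{u\,\Sigma_q(\de\theta)}{1-u\theta}\Big)
+\int_q^1\frac{\de s}{\big(1-u\xi''(q)\hz(s)\big)^2}
\end{equation}
for $|u|<1/\omega$.
For every $\eps>0$ there is $\delta>0$ such that with probability $1-e^{-cN}$, all $\bsig,\bsig'\in A_\delta$ with $|R(\bsig,\bsig')-q|\le\delta$ satisfy
\[
\dBL\big(\sm_{\bsig}[\bsig'-\bsig],\,\Gamma_q\big)\le\eps .
\]
\end{theorem}

Such pairs do exist; see \cite[Corollary 1.7]{HS23} or Proposition~\ref{prop:moments} below.
As $\Gamma_q$ has no atom at $2\omega$, the $o(N)$ softest modes carry a vanishing share of the displacement at each fixed $q$.
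Nevertheless the soft modes take over as the two states approach each other, and they do so in a universal way.

\begin{theorem}
\label{thm:universal}
Suppose $\xi$ is full RSB near $1$, and let $X_q$ have law $\Gamma_q/(1-q^2)$.
As $q\uparrow1$,
\[
\frac{4\,\xi''(1)^{3/2}}{\xi'''(1)^2}\cdot\frac{2\omega-X_q}{(1-q)^2}
\]
converges in distribution to the law on $(0,\infty)$ with density
\begin{equation}
\label{eq:universal}
\frac{\sqrt x\,(5x+11)}{2\pi\,(x+1)^2(x+4)} .
\end{equation}
\end{theorem}

Thus a neighbor at overlap $q$ is reached along eigenvectors of $\nabla^2_\sph H_N$ with eigenvalue of order $(1-q)^2$.
By the square root decay of $\rho$ at its edge, the number of these modes is of order $(1-q)^3N$.
For comparison, a second order Taylor expansion with a cubic error term only bounds the relevant eigenvalues by $O(\sqrt{1-q})$.
Note the order of limits: first $N\to\infty$, then $\delta\to0$, and finally $q\to1$.

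Our remaining results concern a single near-ground state. Define
\begin{equation}
\label{eq:Psi}
\begin{gathered}
\kappa=\xi''(1)+\xi'''(1)-\frac{\xi''(1)^2}{\xi'(1)},
\qquad
\Theta(\de\theta)=\frac{(\Lambda(1)-\theta)^2}{\theta}\,\Sigma_*(\de\theta),
\\
\Psi(x)=\kappa-\int\frac{\omega^2\,\Theta(\de\theta)}{\omega^2+\theta^2-\theta x}.
\end{gathered}
\end{equation}

\begin{theorem}
\label{thm:single}
For any $\xi$ and $\eps>0$ there is $\delta>0$ such that with probability $1-e^{-cN}$, all $\bsig\in A_\delta$ satisfy
\[
\dBL\big(\sm_{\bsig}[\bb(\bsig)],\,\Psi(x)\rho(\de x)\big)\le\eps .
\]
\end{theorem}

So $\Psi(x)$ is the mean square coefficient of $\bb(\bsig)$ on eigenvectors with eigenvalue near $x$.
At a point $\bsig$ chosen independently of $H_N$, this coefficient would not depend on $x$.
At a near-ground state, the dependence on $x$ records how replica symmetry is broken.
The function $\Psi$ is analytic on $\mathbb C\setminus[2\omega,\infty)$.
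Let $\cZ\subseteq[2\omega,\infty)$ be its \emph{singular set}, consisting of the points near which it has no analytic extension.

\begin{theorem}
\label{thm:singular}
The following hold for any $\xi$.
\begin{enumerate}
\item[(a)] If $\supp(\nu)\cap(0,1)$ has $k<\infty$ points, then $\Psi$ is a rational function with exactly $k$ poles.
\item[(b)] Otherwise, let $J_1,\dots,J_m$ be the closures of the non-trivial maximal intervals in $\supp(\nu)$.
The accumulation points of $\cZ$ form exactly the $m$ disjoint intervals
\[
\Big\{\sqrt{\xi''(t)}+\frac{\xi''(1)}{\sqrt{\xi''(t)}}\ :\ t\in J_i\Big\},\qquad 1\le i\le m .
\]
\item[(c)] The spectral edge $2\omega$ belongs to $\cZ$ if and only if $\xi$ is full RSB near $1$.
\end{enumerate}
\end{theorem}

Marginal stability is insensitive to full RSB away from overlap $1$.
It also occurs in some models which are not full RSB near $1$ \cite[Remarks 1.15 and 1.16]{Sel24}.
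Parts (b) and (c) show that the eigenvectors remove both limitations.
An atom of $\nu$ at $0$ is not counted, so $\Psi$ is constant both when $\zeta\equiv0$ and when $\zeta$ is a positive constant.

The number of levels can be tested without analytic continuation.
Let $U_n$ be the monic Chebyshev polynomials for $\rho$, defined by
\begin{equation}
\label{eq:cheb}
\sum_{n\ge0}U_n(x)u^n=\frac1{1-ux+\omega^2u^2}.
\end{equation}
They satisfy $U_{n+1}=xU_n-\omega^2U_{n-1}$ with $U_{-1}=0$, and $\int U_nU_m\,\de\rho=\omega^{2n}1_{n=m}$.

\begin{corollary}
\label{cor:hankel}
Let $c_n(\bsig)=-R\big(\bb(\bsig),U_n(W(\bsig))\bb(\bsig)\big)$.
For any $\xi$ and $k\ge1$ there is a constant $\Delta_k\geq0$, which is positive if and only if $\supp(\nu)\cap(0,1)$ has at least $k$ points, with the following property.
For every $\eps>0$ there is $\delta>0$ such that with probability $1-e^{-cN}$,
\[
\sup_{\bsig\in A_\delta}\Big|\det\big(c_{i+j-1}(\bsig)\big)_{1\le i,j\le k}-\Delta_k\Big|\le\eps .
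\]
\end{corollary}

Given $\omega$, this determinant is computed from $O(k)$ Hessian-vector products at one point.

\subsection{Connections to Gaussian Conditioning}

The eigenvalues of the Hessian at a global optimum are studied in \cite{FLD18,XZ22} and, for all spherical mixtures, in \cite{Sel24}.
The closest work on eigenvectors that we know of is based on conditioning $H_N$ to have critical points at prescribed locations.
Ros, Biroli and Cammarota \cite{RBC19} for pure models, and Kent-Dobias \cite{KD23} for mixed models with replica symmetric complexity, count the critical points at a given overlap from a reference point by the methods of physics.
They find regimes with an isolated eigenvalue whose eigenvector is correlated with the displacement.
The scale $(1-q)^2$ also appears in \cite{KD23}, as the range of spectral shifts among the neighbors of a marginal state at the threshold energy.

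Dembo and Subag \cite{DS24} rigorously reduce questions about the landscape around a Gibbs sample to a conditioned Gaussian field.
They assume that the model is generic and strictly finite RSB, and they condition on one critical point for each level.
In that setting their theorem should provide another route to formulas like \eqref{eq:Psi}.
It does not cover full RSB, which is the subject of Theorems~\ref{thm:universal} and \ref{thm:singular}(b).

We also note that the energy of each $p$-spin component of $H_N$ at the ground state is a linear functional of $(\zeta,L)$ \cite[Remark 2]{CS17}.
For generic $\xi$ these infinitely many numbers determine $\nu$, while for polynomial $\xi$ there are only finitely many of them.
Theorem~\ref{thm:singular} uses second derivatives alone and applies to every mixture.

\subsection{On Soft Modes}

In simulations of structural glasses, rearrangements tend to take place along soft modes \cite{BW07,WPHR08}.
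Theorems~\ref{thm:pair} and \ref{thm:universal} are an exact mean-field counterpart for near-ground states.
Qualitative forms of this idea have been used for spherical models.
Subag's algorithm \cite{Sub21} reaches the ground state energy of models with $\supp(\nu)=[0,1)$ by following top eigenvectors through the interior of the ball.
In \cite[Section 3]{Sel24}, clusters of nearby Gibbs samples are shown to force the existence of soft modes.

The vector $\bb(\bsig)$ is the tangential force created at a critical point by dilating the sphere.
It is the analog of the non-affine force in the elasticity theory of amorphous solids, and $\Psi$ is the analog of the correlator between this force and the normal modes considered by Lema\^itre and Maloney \cite{LM06}.

\subsection{Proof Ideas}

We compute the integral of each $U_n$ against the two spectral measures.
Subsection~\ref{subsec:agree} shows that each such \emph{Chebyshev moment} takes nearly the same value at all approximate ground states, or pairs of them with a given overlap.
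Conditionally on a Gibbs sample the disorder is strongly log-concave, and by symmetry the conditioning does not affect the law of an invariant observable.
This observation is taken from recent work on free energies; see \cite{BM26,BCHIM26} and the earlier papers credited there.
To pass from Gibbs samples to all of $A_\delta$, we add a weak random field and bias it slightly toward a hypothetical exceptional point.
The bias changes probabilities little, but it attracts the Gibbs measure because $A_\delta$ has small Gaussian width (compare \cite{CDD13}).

It then suffices to find expected Chebyshev moments for Gibbs samples of a nearby generic model, which is done in Subsection~\ref{subsec:generic}.
The $U_n$ are the Wick polynomials of a semicircular variable (see e.g.\ \cite{BS98}).
Accordingly, Gaussian integration by parts leaves only the terms in which the Gibbs measure is differentiated.
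Ultrametricity and the Ghirlanda--Guerra identities turn these into a linear recursion, whose zero temperature limit is governed by $\cT$.

Section~\ref{sec:proofs} is deterministic.
Its main input is that $\Lambda$ is strictly increasing on $\supp(\nu)$.
This prevents $\varphi_*$ from missing the parts of the spectrum of $\cT$ that Theorem~\ref{thm:singular} counts.

\subsection{Technical Preliminaries}

Let $\|\cdot\|_\op$ be the injective norm of a tensor and $\Xi=\sup_p\|\bG^{(p)}\|_\op/(p\sqrt N)$.
The Sudakov--Fernique inequality gives $\E\|\bG^{(p)}\|_\op\le p\sqrt N$, so Gaussian concentration yields $\bbP[\Xi>1+t]\le\sum_pe^{-p^2t^2N/2}$.
Hence every moment of $\Xi$ is bounded in $N$, and the rotation invariant event $K_N=\{\Xi\le2\}$ has probability $1-e^{-cN}$.
Since $\gamma_p$ decays exponentially,
\begin{equation}
\label{eq:smooth}
\|\nabla^kH_N(\bx)\|_\op\le C\,\Xi\,N^{1-k/2},\qquad 0\le k\le3,\quad\|\bx\|\le\sqrt N .
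\end{equation}
This supplies all the uniform integrability needed below.

We write $\la\cdot\ra$ for the average over independent samples $\bsig^1,\bsig^2,\dots$ from the Gibbs measure proportional to $e^{\beta H_N(\bsig)}\de\bsig$, and $R_{ij}=R(\bsig^i,\bsig^j)$.
The Parisi measure $\mu_{\beta,\xi}$ at inverse temperature $\beta$ is the probability measure $\mu$ on $[0,1]$ minimizing the Crisanti--Sommers functional
\begin{equation}
\label{eq:CS}
\beta^2\int_0^1\xi'(t)\mu([0,t])\,\de t+\int_0^1\Big(\frac1{\int_t^1\mu([0,s])\,\de s}-\frac1{1-t}\Big)\de t .
\end{equation}
It is supported in $[0,1)$. We use the following known facts.

\begin{proposition}
\label{prop:known}
\begin{enumerate}
\item[(i)] {\rm(\cite{Tal06,Che13,Pan13a}, \cite[Section 3.7]{Pan13b})}
Suppose $\gamma_p>0$ for all $p$.
Under $\E\la\cdot\ra$ the array $(R_{ij})$ converges in law.
In the limit $R_{12}$ has law $\mu=\mu_{\beta,\xi}$, and $R_{ij}\ge R_{ia}\wedge R_{ja}$ for all $i,j,a$.
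Moreover for $j\le\ell$, the conditional law of $R_{j,\ell+1}$ given the overlaps of the first $\ell$ replicas is $\frac1\ell\big(\mu+\sum_{i\le\ell,\,i\ne j}\delta_{R_{ij}}\big)$.
\item[(ii)] {\rm(\cite[Theorem 1]{CS17})}
For any $\xi$, as $\beta\to\infty$ we have $\beta\mu_{\beta,\xi}\to\nu$ vaguely on $[0,1)$ and $\beta\int(1-t)\,\mu_{\beta,\xi}(\de t)\to L$.
\end{enumerate}
\end{proposition}

\subsection{Consequences of the Stationarity Conditions}
\label{subsec:stationarity}

Let $\Upsilon(s)=\int_s^1\big(\xi'(t)-\int_0^t\hz^{-2}\big)\de t$ and $T=\{s\in[0,1]:\Upsilon(s)=0\}$.

\begin{proposition}[{\cite[Theorem 2]{CS17}, \cite{JT17,JT18}; see \cite[Proposition 1.13]{Sel24}}]
\label{prop:stationarity}
We have $\Upsilon\ge0$, $\Upsilon'(1)=0$ and $\supp(\nu)\subseteq T$.
The set $T$ is a finite union of points and closed intervals.
\end{proposition}

Since $\Upsilon'(0)=-\xi'(0)\le0$, it follows that $\Upsilon'=0$ and $\Upsilon''\ge0$ everywhere on $T$, endpoints included. That is,
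\begin{equation}
\label{eq:onT}
\xi'(t)=\int_0^t\frac{\de s}{\hz(s)^2},\qquad \xi''(t)\hz(t)^2\le1,\qquad t\in T .
\end{equation}
On a non-trivial interval of $T$ we have $\hz=(\xi'')^{-1/2}$ and $\Lambda=\sqrt{\xi''}$.
In its interior $\nu$ has the density $-((\xi'')^{-1/2})''$, which is analytic up to the endpoints and so either vanishes identically or has finitely many zeros.
This gives the description of $\nu$ stated earlier, and shows $\nu$ has finitely many atoms.
Also $\xi''$ is bounded away from $0$ on $T\setminus\{0\}$, because $\xi''(0)=L^{-2}$ if $T$ accumulates at $0$.

\begin{lemma}
\label{lem:monotone}
If $\nu\ne0$, then $\xi'''>0$ on $(0,1]$ and $\Lambda$ is strictly increasing on $T$, with $\Lambda(1)\le\omega$.
\end{lemma}

\begin{proof}
Mixtures of degree $2$ have $\nu=0$ \cite[Proposition 1]{CS17}, which gives the first claim.
Hence $\Lambda=\sqrt{\xi''}$ is strictly increasing on each interval of $T$.
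If $s<t$ are consecutive points of $T$, then $\hz$ is affine on $[s,t]$, and \eqref{eq:onT} gives
\[
\frac{t-s}{\hz(s)\hz(t)}=\xi'(t)-\xi'(s)<(t-s)\xi''(t).
\]
Thus $\Lambda(t)>1/\hz(s)\ge\Lambda(s)$. The bound on $\Lambda(1)$ is \eqref{eq:onT} at $t=1$.
\end{proof}

\begin{lemma}
\label{lem:operator}
Suppose $\nu^\circ\neq0$, and view $\Lambda$ as a multiplication operator.
Then $\Lambda-\cT$ is compact and positive semi-definite, and the spectrum of $\cT$ lies in $(0,\Lambda(1)]$.
\end{lemma}

\begin{proof}
The first two claims hold because $B$ is the covariance of a Brownian bridge. With Lemma~\ref{lem:monotone} they give $\cT\le\Lambda(1)$.
The kernel $B$ is also the Dirichlet Green's function of $-\de^2/\de t^2$ on $(0,1)$.
Since $-\hz''=\nu^\circ$ there,
\[
\hz(t)=(1-t)L+t\hz(1)+\int B(t,s)\,\nu(\de s).
\]
Writing $\phi=\sqrt{\xi''}f$, we obtain
\[
\la f,\cT f\ra=\int\big((1-t)L+t\hz(1)\big)\phi^2\,\de\nu^\circ+\frac12\iint B(t,s)\big(\phi(t)-\phi(s)\big)^2\,\nu^\circ(\de t)\nu^\circ(\de s)\ge c\|f\|^2.\qedhere
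\]
\end{proof}

\section{Chebyshev Moments at Approximate Ground States}
\label{sec:moments}

It is convenient to replace $\bb$ by its component independent of the gradient,
\[
\tilde\bb(\bsig)=\bb(\bsig)-\frac{\xi''(1)}{\xi'(1)}P_{\bsig}\nabla H_N(\bsig).
\]
The observables of interest are
\[
F_n(\bsig,\bsig')=R\big(P_{\bsig}\bsig',U_n(W(\bsig))P_{\bsig}\bsig'\big),
\qquad
\tilde F_n(\bsig)=R\big(\tilde\bb(\bsig),U_n(W(\bsig))\tilde\bb(\bsig)\big).
\]
To state their limits, let $D$ denote multiplication by $\xi''$, write $B_q=B(q,\cdot)$, and define pointwise
\begin{equation}
\label{eq:A}
\cA f(t)=\hz(t)f(t)-\int B(t,s)f(s)\,\nu(\de s),
\qquad
h(t)=t\xi''(t)-\frac{\xi''(1)}{\xi'(1)}\xi'(t).
\end{equation}
Note that $\cT=D^{1/2}\cA D^{1/2}$, $h(1)=0$ and $h'(1)=\kappa$. Set
\begin{equation}
\label{eq:M}
\begin{aligned}
f_n^q&=\sum_{j=0}^n\Lambda(q)^{n-j}(\cA D)^jB_q,
&\qquad
g_n^q(t)&=(n+1)\,\xi''(q)^n\int_q^{t\vee q}\hz(s)^n\,\de s,
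\\
M_n(q)&=f_n^q(q)+g_n^q(1),
&
\tilde M_n&=\kappa1_{n=0}-\int h\cdot(\cA D)^n\cA h\ \de\nu .
\end{aligned}
\end{equation}
This section proves the following.

\begin{proposition}
\label{prop:moments}
Fix $n\ge0$ and $\eps>0$.
For small $\delta>0$, with probability $1-e^{-cN}$ we have $|\tilde F_n-\tilde M_n|\le\eps$ on $A_\delta$.
Likewise, given $q\in\supp(\nu)$, for small $\delta>0$ we have with probability $1-e^{-cN}$ that $|F_n(\bsig,\bsig')-M_n(q)|\le\eps$ for all $\bsig,\bsig'\in A_\delta$ with $|R(\bsig,\bsig')-q|\le\delta$.
The probability that such a pair exists is bounded away from $0$ for large $N$.
\end{proposition}

\subsection{All Approximate Ground States Agree}
\label{subsec:agree}

We treat both observables at once.
Either $k=1$, $\cX=\cS_N$ and $F=\tilde F_n$; or $k=2$, $\cX=\{(\bsig,\bsig')\in\cS_N^2:R(\bsig,\bsig')=q\}$ and $F=F_n$.
In both cases $O(N)$ acts transitively on $\cX\subseteq\bbR^{kN}$.

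\begin{lemma}
\label{lem:agree}
For each $\eps>0$ there are $\delta>0$ and deterministic numbers $a_N$ such that with probability $1-e^{-cN}$, we have $|F-a_N|\le3\eps$ on $\cX\cap A_\delta^k$.
\end{lemma}

\begin{proof}
On $K_N$, deleting the tensors of degree $p>N$ changes $H_N/N$ and $F$ by $o(1)$, uniformly on their domains.
We delete them, so that $\bG$ is finite dimensional with Euclidean norm $\|\bG\|$, and prove the claim with $2\eps$.
Halving $\delta$ at the end accounts for this change.

By Cauchy--Schwarz, $\|\nabla H_N(\bsig)\|\le C\|\bG\|$ and $\|\nabla^2H_N(\bsig)\|_\op\le C\|\bG\|/\sqrt N$.
These derivatives are linear in $\bG$, so together with \eqref{eq:smooth} we get
\begin{equation}
\label{eq:lip}
|F(\bG,\bx)-F(\bG',\bx')|\le C_0\big(\|\bG-\bG'\|+\|\bx-\bx'\|\big)/\sqrt N,\qquad\bG,\bG'\in K_N,\quad\bx,\bx'\in\cX.
\end{equation}
For $\bG\notin K_N$, redefine $F(\bG,\bx)$ as $\inf_{\bG'\in K_N}\{F(\bG',\bx)+C_0\|\bG-\bG'\|/\sqrt N\}$.
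Now $F$ is $C_0/\sqrt N$-Lipschitz in $\bG$ everywhere, and invariant under simultaneous rotation of $\bG$ and $\bx$.
Choose constants $c_0,\tau$ and $\eta\in(0,1)$ by
\[
c_0=\frac{\eps^2}{2C_0^2},\qquad \tau=\frac{\sqrt{c_0}}2,\qquad C_0\sqrt{(4L+8)\eta/\tau}\le\eps .
\]

\emph{Step 1: a Gibbs sample.}
Let $\bg\in\bbR^{kN}$ be an independent standard Gaussian vector, and set
\[
\cH_{\bG,\bg}(\by)=\sum_{i\le k}H_N(\by^i)+\eta\la\bg,\by\ra,\qquad\by=(\by^i)_{i\le k}\in\cX .
\]
Sample $\by$ with density $e^{\beta\cH_{\bG,\bg}(\by)}/Z(\bG,\bg)$ relative to the invariant probability measure on $\cX$, and let $\bbP_0$ be the law of $(\bG,\bg,\by)$.
We take $\beta=\beta_N$ so large that whenever $\bG\in K_N$ and $\|\bg\|\le(2+2\tau)\sqrt N$, the sample maximizes $\cH_{\bG,\bg}$ to within $\eta^2N$ with conditional probability $1-e^{-N}$.
This is possible since these functions are uniformly Lipschitz and all balls of a given radius in $\cX$ have the same positive measure.

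Given $\by$, the density of $(\bG,\bg)$ is proportional to
\[
\exp\Big(-\tfrac12\|\bG\|^2-\tfrac12\|\bg\|^2+\beta\cH_{\bG,\bg}(\by)-\log Z(\bG,\bg)\Big).
\]
The third term is linear in $(\bG,\bg)$ and $\log Z$ is convex.
By the Bakry--\'Emery criterion, this law satisfies the same concentration inequality for Lipschitz functions as a standard Gaussian \cite[Chapter 5]{Led01}.
By transitivity, $a_N=\E_0[F(\bG,\by)\,|\,\by]$ does not depend on $\by$. Hence
\begin{equation}
\label{eq:P0}
\bbP_0\big[|F(\bG,\by)-a_N|>\eps\big]\le2e^{-c_0N}.
\end{equation}

\emph{Step 2: biasing the field.}
Let $\cE$ be the event that $\bG\in K_N$ and some $\bx\in\cX$ satisfies
\[
\min_{i\le k}H_N(\bx^i)/N>\GS(\xi)-\eta^2,\qquad|F(\bG,\bx)-a_N|>2\eps .
\]
On $\cE$ let $\bx=\bx(\bG)$ be the first such point in a fixed dense sequence; off $\cE$ let it be a fixed point of $\cX$.
Now sample $\by$ using the field $\bg+\tau\bx$ instead of $\bg$, and let $\bbP_1$ be the law of $(\bG,\bg+\tau\bx,\by)$.
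As $\bx$ depends only on $\bG$, we have $\E_0[(\de\bbP_1/\de\bbP_0)^2]=e^{k\tau^2N}\le e^{c_0N/2}$.
By \eqref{eq:P0} and Cauchy--Schwarz,
\begin{equation}
\label{eq:P1}
\bbP_1\big[|F(\bG,\by)-a_N|>\eps\big]\le2e^{-c_0N/4}.
\end{equation}

Each function $H_N+\eta\la\bg^i,\cdot\ra$ is, up to the truncation, a spin glass with mixture $\xi(t)+\eta^2t$.
Using $(\zeta,L)$ as a trial point in \eqref{eq:parisi} bounds its ground state energy by $\GS(\xi)+L\eta^2/2$.
Therefore, by Gaussian concentration and the choice of $\beta$, with probability $1-e^{-cN}$ we have
\[
\max_{\cX}\cH_{\bG,\bg}\le kN(\GS(\xi)+L\eta^2),\qquad
\la\bg,\bx\ra\ge-\eta N,\qquad
\cH_{\bG,\bg+\tau\bx}(\by)\ge\cH_{\bG,\bg+\tau\bx}(\bx)-\eta^2N .
\]
If $\cE$ holds as well, then since $\|\bx\|=\|\by\|$,
\[
\frac{\eta\tau}2\|\bx-\by\|^2=\eta\tau\la\bx,\bx-\by\ra\le\cH_{\bG,\bg}(\by)-\cH_{\bG,\bg}(\bx)+\eta^2N\le(2L+4)\eta^2N .
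\]
By \eqref{eq:lip} and the choice of $\eta$, this forces $|F(\bG,\by)-a_N|>\eps$.
So \eqref{eq:P1} gives $\bbP[\cE]\le e^{-cN}+2e^{-c_0N/4}$.
\end{proof}

\subsection{Generic Models at Positive Temperature}
\label{subsec:generic}

In this subsection only, we fix $\beta<\infty$, assume $\gamma_p>0$ for all $p$, and reuse our notation for the positive temperature quantities
\begin{equation}
\label{eq:positive-temp}
\mu=\mu_{\beta,\xi},\qquad\nu=\beta\mu,\qquad\zeta(t)=\nu([0,t]),\qquad\hz(t)=\int_t^1\zeta(s)\,\de s .
\end{equation}
The function $\Lambda$ and the objects in \eqref{eq:A} and \eqref{eq:M} are defined from these by the same formulas. Note that now $\hz(1)=0$.

\begin{lemma}
\label{lem:generic}
For every $n\ge0$ and continuous $\phi:[-1,1]\to\bbR$,
\[
\lim_{N\to\infty}\E\big\la\phi(R_{12})F_n(\bsig^1,\bsig^2)\big\ra=\int\phi M_n\,\de\mu,
\qquad
\lim_{N\to\infty}\E\big\la\tilde F_n(\bsig^1)\big\ra=\tilde M_n .
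\]
\end{lemma}

\begin{proof}
Abbreviate $W=W(\bsig^1)$, $U_n=U_n(W)$, $\tilde\bb=\tilde\bb(\bsig^1)$, and
\[
\bv^a=P_{\bsig^1}\bsig^a,\qquad Q_{ai}=R(\bv^a,\bv^i)=R_{ai}-R_{1a}R_{1i}.
\]
Let $\ell\ge2$ and $a\le\ell$, and let $\Phi$ be any continuous function of the overlaps of the first $\ell$ replicas.
Differentiating the joint Gibbs density of these replicas produces the signed sum
\[
\rsum_iX_i=\beta\Big(\sum_{i\le\ell}X_i-\ell X_{\ell+1}\Big).
\]

\emph{Step 1: integration by parts.}
Hold the replicas fixed and differentiate the covariance of $H_N$. This gives
\[
\E[W\,H_N(\bsig^i)]=\xi''(R_{1i})\,\bv^i(\bv^i)^\top/N,\qquad\E[\tilde\bb\,H_N(\bsig^i)]=h(R_{1i})\,\bv^i .
\]
Differentiating further shows that $W$ is a GOE matrix on $(\bsig^1)^\perp$ with off-diagonal variance $\omega^2/N$, and that $\tilde\bb$ is independent of $W$ with covariance $\kappa P_{\bsig^1}$.

We claim that $N^{-1}\Tr U_m\to1_{m=0}$ in $L^2$ under $\E\la\cdot\ra$.
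At a fixed point of $\cS_N$, concentration of the GOE spectral distribution shows that a deviation of constant size together with $K_N$ has probability at most $e^{-cN^2}$.
On $K_N$ the Gibbs density is at most $e^{CN}$. The claim follows using \eqref{eq:smooth}.

Let $\by$ be $\bv^2$ or $\tilde\bb$.
In $\E\la\Phi\,R(\bv^a,WU_n\by)\ra$, integrate the explicit factor $W$ by parts.
By \eqref{eq:cheb}, the derivative of $U_n$ in a matrix direction $Y$ is $\sum_{m<n}U_mYU_{n-1-m}$.
So the terms that differentiate $U_n$ contribute the expectation of $\Phi$ times
\[
\frac{\omega^2}{N}\sum_{m<n}\Big(\Tr(U_m)\,R(\bv^a,U_{n-1-m}\by)+R(\bv^a,U_mU_{n-1-m}\by)\Big).
\]
By the claim, this contribution is $\omega^2\E\la\Phi\,R(\bv^a,U_{n-1}\by)\ra+o(1)$.
The remaining terms differentiate the Gibbs density.
Since $U_{n+1}=WU_n-\omega^2U_{n-1}$, we conclude that
\begin{equation}
\label{eq:stein}
\E\big\la\Phi\,R(\bv^a,U_{n+1}\by)\big\ra=\E\Big\la\Phi\rsum_iQ_{ai}\,\xi''(R_{1i})\,R(\bv^i,U_n\by)\Big\ra+o(1).
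\end{equation}
Integrating one factor $\tilde\bb$ by parts similarly gives
\begin{align}
\label{eq:stein-b}
\E\big\la\Phi\,R(\bv^a,\tilde\bb)\big\ra&=\E\Big\la\Phi\rsum_iQ_{ai}\,h(R_{1i})\Big\ra,
\\
\label{eq:stein-bb}
\E\big\la R(\tilde\bb,U_n\tilde\bb)\big\ra&=\kappa1_{n=0}-\beta\,\E\big\la h(R_{12})R(\bv^2,U_n\tilde\bb)\big\ra+o(1).
\end{align}

\emph{Step 2: sums over replicas.}
In this step we work with the limiting array from Proposition~\ref{prop:known}(i), and $\E_\ell$ denotes conditional expectation given the overlaps of the first $\ell$ replicas.
For $j\le\ell$ and a Lipschitz function $f$, which may depend on those overlaps,
\begin{equation}
\label{eq:I}
\E_\ell\rsum_if(R_{ji})=\beta f(1)-\int f\,\de\nu=\int_0^1\zeta f'\equiv I(f).
\end{equation}
In particular $I((\cdot-r)_+)=\hz(r)$.
Put $r=R_{ja}$.
By ultrametricity, $R_{ai}>r$ forces $R_{ji}=r$, while $R_{ai}\le r$ forces $R_{ai}=R_{ji}\wedge r$. In both cases
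\[
R_{ai}f(R_{ji})=(R_{ji}\wedge r)f(R_{ji})+f(r)(R_{ai}-r)_+ .
\]
Each term on the right is covered by \eqref{eq:I}, so
\begin{equation}
\label{eq:product}
\E_\ell\rsum_iR_{ai}f(R_{ji})=I\big((\cdot\wedge r)f\big)+\hz(r)f(r).
\end{equation}
Taking $j=1$ and using $B(t,1)=0$, we find
\begin{equation}
\label{eq:rule-f}
\E_\ell\rsum_iQ_{ai}f(R_{1i})=\cA f(R_{1a}).
\end{equation}

Next write $q=R_{12}$, and let $g$ be Lipschitz and zero on $[0,q]$.
Ultrametricity gives $R_{2a}\wedge q=R_{1a}\wedge q$, and also $R_{1i}=q$ whenever $g(R_{2i})\ne0$.
Apply \eqref{eq:product} with $j=2$, and use $s\wedge r=q\wedge r+(s\wedge r-q)_+$ for $s\ge q$. The result is
\begin{equation}
\label{eq:rule-g}
\E_\ell\rsum_iQ_{ai}\,g(R_{2i})=I(g)B_q(R_{1a})+\cC g(R_{2a}),
\qquad
\cC g(t)\equiv\hz(t)g(t)+I\big((\cdot\wedge t-q)_+\,g\big).
\end{equation}
The function $\cC g$ vanishes on $[0,q]$, and $(\cC g)'(t)=\hz(t)g'(t)+\int_t^1\zeta g'$ for almost every $t>q$.
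Because $\int_t^1(n+1)\zeta\hz^n=\hz(t)^{n+1}$, it follows that
\begin{equation}
\label{eq:g-step}
\xi''(q)\,\cC g_n^q=g_{n+1}^q,\qquad\xi''(q)\,I(g_n^q)=\Lambda(q)^{n+1}.
\end{equation}

\emph{Step 3: induction.}
Write $X\simeq Y$ if $\E\la\Phi\,(X-Y)\ra\to0$ for every continuous function $\Phi$ of finitely many overlaps.
Functions of overlaps in $[0,1]$ are extended continuously to negative overlaps; the choice has no effect in the limit.
We show that for all $n$ and $a$, with $q=R_{12}$,
\begin{equation}
\label{eq:induction}
R(\bv^a,U_n\bv^2)\simeq f_n^q(R_{1a})+g_n^q(R_{2a}),
\qquad
R(\bv^a,U_n\tilde\bb)\simeq(\cA D)^n\cA h(R_{1a}).
\end{equation}
For $n=0$, the first relation is the ultrametric identity $Q_{a2}=B_q(R_{1a})+(R_{2a}-q)_+$.
The second follows from \eqref{eq:stein-b} and \eqref{eq:rule-f}.

Assuming \eqref{eq:induction} for $n$, substitute it into each of the $\ell+1$ terms on the right of \eqref{eq:stein}.
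What remains is a continuous function of the overlaps, so we may pass to the limiting array.
For $\by=\tilde\bb$, \eqref{eq:rule-f} completes the induction.
For $\by=\bv^2$, we have $\xi''(R_{1i})g_n^q(R_{2i})=\xi''(q)g_n^q(R_{2i})$.
Then \eqref{eq:rule-f}, \eqref{eq:rule-g} and \eqref{eq:g-step} turn the signed sum into
\[
\big(\cA Df_n^q+\Lambda(q)^{n+1}B_q\big)(R_{1a})+g_{n+1}^q(R_{2a})=f_{n+1}^q(R_{1a})+g_{n+1}^q(R_{2a}).
\]
This proves \eqref{eq:induction}. The lemma follows by taking $a=2$ and using \eqref{eq:stein-bb}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moments}}

We return to an arbitrary mixture and to the zero temperature notation.
Let $H_N'$ be an independent Hamiltonian with mixture $\xi_0(t)=\sum_{p\ge1}4^{-p}t^p$.
For fixed $\beta$ we have $\mu_{\beta,\xi+\eta\xi_0}\to\mu_{\beta,\xi}$ weakly as $\eta\downarrow0$.
Indeed \eqref{eq:CS} changes by $O(\eta)$ uniformly in $\mu$, and it is strictly convex and lower semi-continuous on a compact space.
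By Proposition~\ref{prop:known}(ii) we can therefore choose $\beta_j\to\infty$ and $\eta_j\downarrow0$ such that the quantities \eqref{eq:positive-temp} for the generic model $H_N^j=H_N+\sqrt{\eta_j}H_N'$ at inverse temperature $\beta_j$ satisfy
\begin{equation}
\label{eq:approx}
\nu_j\to\nu\ \text{ vaguely on }[0,1),\qquad\hz_j(0)=\int(1-s)\,\nu_j(\de s)\to L .
\end{equation}
Then $\hz_j\to\hz$ locally uniformly on $[0,1)$. We attach the index $j$ to all objects built from this model.

\begin{lemma}
\label{lem:limit}
We have $\tilde M_n^j\to\tilde M_n$, and $M_n^j(q_j)\to M_n(q)$ whenever $q_j\to q$ in $[0,1)$.
\end{lemma}

\begin{proof}
For continuous functions on $[0,1)$, write $f_j\Rightarrow f$ if $f_j\to f$ locally uniformly and $|f_j(t)|\le C(1-t)$ with $C$ independent of $j$.
Thus $h_j\Rightarrow h$ and $B_{q_j}\Rightarrow B_q$.
We claim that $f_j\Rightarrow f$ implies
\[
\cA_jf_j\Rightarrow\cA f,\qquad\int h_jf_j\,\de\nu_j\to\int hf\,\de\nu .
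\]
The bound on $|\cA_jf_j(t)|$ follows from $B(t,s)\le1-t$ and \eqref{eq:approx}.
Since also $B(t,s)\le1-s$, the range $s>1-\iota$ contributes $O(\iota)$ to each integral, uniformly in $j$ and $t$.
Away from $1$ we use vague convergence and the fact that $B$ is Lipschitz. This proves the claim.
Iterating it handles every term in \eqref{eq:M} except $g_n^q(1)$, which converges by bounded convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Consider $F_n$, and take $\delta$ and $a_N$ from Lemma~\ref{lem:agree}.
If $|R(\bsig,\bsig')-q|\le\delta$, then moving $\bsig'$ by $O(\delta\sqrt N)$ makes the overlap exactly $q$.
So by \eqref{eq:smooth}, after decreasing $\delta$, with probability $1-e^{-cN}$ we have
\begin{equation}
\label{eq:4eps}
|F_n(\bsig,\bsig')-a_N|\le4\eps\qquad\text{for all }\bsig,\bsig'\in A_\delta\text{ with }|R(\bsig,\bsig')-q|\le\delta .
\end{equation}
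By Lemma~\ref{lem:limit} we may also assume $q+\delta<1$ and, for large $j$, that $|M_n^j(t)-M_n(q)|\le\eps$ for all $t\geq0$ with $|t-q|\le\delta$.
Take a continuous $\phi\ge0$ supported in $[q-\delta,q+\delta]$ with $\phi(q)>0$.

Now fix $j$ large.
Since $q\in\supp(\nu)$, we have $\int\phi\,\de\mu_j>0$.
By \eqref{eq:smooth} for $H_N$ and $H_N'$, both $|H_N^j-H_N|/N$ and $|F_n^j-F_n|$ are uniformly $O(\sqrt{\eta_j})$ with probability $1-e^{-cN}$.
Comparing with a cap of radius $\sqrt N/\beta_j$ around the maximizer shows that, with probability $1-e^{-cN}$, a Gibbs sample for $H_N^j$ maximizes $H_N^j/N$ to within $\beta_j^{-1/2}$.
Such a sample therefore lies in $A_\delta$ with probability $1-e^{-cN}$.
As $\E\la\phi(R_{12})\ra_j\to\int\phi\,\de\mu_j>0$, the pairs in \eqref{eq:4eps} exist with probability bounded away from $0$. Furthermore
\[
\big|\E\la\phi(R_{12})F_n^j\ra_j-a_N\E\la\phi(R_{12})\ra_j\big|\le5\eps\,\E\la\phi(R_{12})\ra_j+o(1).
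\]
Lemma~\ref{lem:generic} now gives $\limsup_N|a_N-M_n(q)|\le6\eps$.
Together with \eqref{eq:4eps} this is the assertion for $F_n$, with $11\eps$ in place of $\eps$.
The proof for $\tilde F_n$ is the same, using one replica and no function $\phi$.
\end{proof}

\section{Proofs of Main Results}
\label{sec:proofs}

On $K_N$, the spectral measures under consideration have bounded mass and are supported in a fixed compact interval.
By Weierstrass approximation, closeness of sufficiently many Chebyshev moments then implies closeness in $\dBL$.
Also $\sm_{\bsig}[\bsig'-\bsig]=\sm_{\bsig}[P_{\bsig}\bsig']$.
Finally $\bb$ and $\tilde\bb$ are interchangeable, because $\sup_{A_\delta}\|P_{\bsig}\nabla H_N(\bsig)\|\le\eps\sqrt N$ with probability $1-e^{-cN}$ for small $\delta$ \cite[Corollary 1.10]{Sel24}.
Hence Proposition~\ref{prop:moments} shows that there are compactly supported positive measures $\Gamma_q$ and $\tilde\Gamma$ with
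\[
\int U_n\,\de\Gamma_q=M_n(q),\qquad\int U_n\,\de\tilde\Gamma=\tilde M_n,
\]
and that the approximations in Theorems~\ref{thm:pair} and \ref{thm:single} hold with these limits. It remains to analyze them.

\subsection{Displacements Between Approximate Ground States}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $\alpha_j=((\cA D)^jB_q)(q)$. Then $\alpha_0=q(1-q)$, and by \eqref{eq:A},
\[
\alpha_{j+1}=\Lambda(q)\alpha_j-\int B_q\cdot D(\cA D)^jB_q\,\de\nu=\Lambda(q)\alpha_j-\int\theta^j\,\Sigma_q(\de\theta).
\]
Consequently for small $u$,
\[
\sum_{n\ge0}f_n^q(q)u^n=\frac{\sum_j\alpha_ju^j}{1-u\Lambda(q)}=\frac1{(1-u\Lambda(q))^2}\Big(q(1-q)-\int\frac{u\,\Sigma_q(\de\theta)}{1-u\theta}\Big).
\]
The series $\sum_ng_n^q(1)u^n$ sums to the last term of \eqref{eq:Gamma}.
By \eqref{eq:cheb}, this proves \eqref{eq:Gamma} for small $u$.

Denote the right side of \eqref{eq:Gamma} by $S_q(u)$.
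By Lemmas~\ref{lem:monotone} and \ref{lem:operator}, it is analytic outside $[1/\omega,\infty)$.
The map $u\mapsto z=u^{-1}+\omega^2u$ sends $\{0<|u|<1/\omega\}$ conformally onto $\mathbb C\setminus[-2\omega,2\omega]$, and for large $z$,
\begin{equation}
\label{eq:stieltjes}
\int\frac{\Gamma_q(\de x)}{z-x}=u\,S_q(u).
\end{equation}
By Stieltjes inversion, $\Gamma_q$ is supported in $[-2\omega,2\omega]$, so \eqref{eq:Gamma} holds in the whole disc.
Since $S_q$ is analytic at every boundary point except possibly $1/\omega$, the measure $\Gamma_q$ is absolutely continuous on $[-2\omega,2\omega)$.
Finally $\Lambda(q)<\omega$, so $S_q(u)$ is bounded above as $u\uparrow1/\omega$. This rules out an atom at $2\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Put $\epsilon=1-q$ and $\alpha=\xi'''(1)/(2\omega^2)>0$.
The rescaled variable is $Y_q=(2\omega-X_q)/(\omega\alpha^2\epsilon^2)$.
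Fix $y>0$ and take $z=2\omega+\omega\alpha^2\epsilon^2y$ in \eqref{eq:stieltjes}, so that $\omega u=1-\alpha\epsilon\sqrt y+O(\epsilon^2)$.
Near $1$ we have $\hz=(\xi'')^{-1/2}$. Hence uniformly for $v\in[0,1]$,
\[
1-u\,\xi''(q)\hz(1-v\epsilon)=\alpha\epsilon\,(2-v+\sqrt y)+O(\epsilon^2).
\]
The case $v=1$ is $1-u\Lambda(q)$. Integrating over $v$ gives
\[
\int_q^1\frac{\de s}{(1-u\xi''(q)\hz(s))^2}=\frac{1+o(1)}{\alpha^2\epsilon\,(1+\sqrt y)(2+\sqrt y)} .
\]

The term containing $\Sigma_q$ is negligible compared with $q(1-q)$.
Indeed, Lemma~\ref{lem:monotone} and $\Lambda'(1-)>0$ give $1-u\Lambda(t)\ge1-\Lambda(t)/\omega\ge c(1-t)$ on $T$.
Since $\cT\le\Lambda$ and inversion reverses the order of positive operators,
\[
0\le\int\frac{\Sigma_q(\de\theta)}{1-u\theta}\le\int\frac{\xi''(t)B(q,t)^2}{1-u\Lambda(t)}\,\nu(\de t)
\le C\int\frac{(\epsilon\wedge(1-t))^2}{1-t}\,\nu(\de t)=O\big(\epsilon^2\log(1/\epsilon)\big).
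\]
The last step uses that $\nu$ is finite and has bounded density near $1$. Altogether,
\[
\E\frac1{y+Y_q}=\frac{\omega\alpha^2\epsilon^2}{1-q^2}\,uS_q(u)\ \longrightarrow\ \frac12\Big(\frac1{(1+\sqrt y)^2}+\frac1{(1+\sqrt y)(2+\sqrt y)}\Big).
\]
The density \eqref{eq:universal} equals $\frac{\sqrt x}{2\pi}\big(\frac2{(x+1)^2}+\frac3{(x+1)(x+4)}\big)$.
Its integral against $(x+y)^{-1}$ is the limit just found, by the elementary formula
\[
\frac1\pi\int_0^\infty\frac{\sqrt x\,\de x}{(x+a_1^2)(x+a_2^2)(x+a_3^2)}=\frac1{(a_1+a_2)(a_2+a_3)(a_3+a_1)},\qquad a_1,a_2,a_3>0 .
\]
Multiplying by $y$ and letting $y\to\infty$ shows that \eqref{eq:universal} has total mass $1$.
Convergence of these transforms for all $y>0$ therefore implies convergence in distribution.
\end{proof}

\subsection{The Radial Row of the Hessian}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
If $0\in T$ then $\xi'(0)=0$ by \eqref{eq:onT}, so $h(0)=0$.
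We may thus replace $\nu$ by $\nu^\circ$ in $\tilde M_n$.
If $\nu^\circ=0$ this gives $\tilde\Gamma=\kappa\rho$ as required, so assume otherwise.
With $w=h/\sqrt{\xi''}\in L^2(\nu^\circ)$,
\[
\tilde M_n=\kappa1_{n=0}-\la w,\cT^{n+1}w\ra .
\]
Let $\phi(t)=\int_0^t\hz^{-2}$, which equals $\xi'$ on $T$.
Then $(\hz\phi)'=-\zeta\phi+1/\hz$, and so $(\hz\phi)''=-\phi\,\nu^\circ$ on $(0,1)$.
It follows that $\cA\phi$ is affine, with boundary values $0$ and $\hz(1)\xi'(1)$.
Thus $\cA\xi'(t)=\hz(1)\xi'(1)\,t$ on $T$, and the definition of $h$ yields
\[
\cT w=D^{1/2}\cA h=(\cT-\Lambda(1))\varphi_* .
\]
Since $\cT$ is invertible, we obtain
\begin{equation}
\label{eq:Theta-moments}
\tilde M_n=\kappa1_{n=0}-\int\theta^n\,\Theta(\de\theta).
\end{equation}
The finite measure $\Theta$ is carried by $(0,\omega)$, since $\Lambda(1)\le\omega$ and $\Theta$ has no atom at $\Lambda(1)$.
For $0<\theta<\omega$, taking $u=\theta/\omega^2$ in \eqref{eq:cheb} gives
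\[
\int U_n(x)\,\frac{\omega^2}{\omega^2+\theta^2-\theta x}\,\rho(\de x)=\theta^n .
\]
(This is the familiar spectral measure of a subcritical spike in a Wigner matrix; see e.g.\ \cite{Noi21}.)
Hence $\Psi\rho$ is a finite signed measure with the same moments as $\tilde\Gamma$. Both have compact support, so they coincide.
\end{proof}

\subsection{Singularities and Levels of Replica Symmetry Breaking}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
We may assume $\nu^\circ\neq0$, as otherwise $\Psi$ is constant.
The map $z(\theta)=\theta+\omega^2/\theta$ is a homeomorphism from $(0,\omega]$ to $[2\omega,\infty)$, and
\[
\Psi(x)=\kappa-\int\frac{\omega^2\theta^{-1}\,\Theta(\de\theta)}{z(\theta)-x}.
\]
By Stieltjes inversion, $\cZ=z(\supp\Theta)$.
The supports of $\Theta$ and $\Sigma_*$ differ at most by the point $\Lambda(1)$.

\emph{(a)}
Here $L^2(\nu^\circ)$ has dimension $k$, and every eigenvalue of $\cT$ is less than $\Lambda(1)$ by Lemmas~\ref{lem:monotone} and \ref{lem:operator}.
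It suffices to show that no eigenvector is orthogonal to $\varphi_*$, since then all eigenvalues are simple and each is an atom of $\Theta$.

Suppose $\cT f=\theta f$ with $f\ne0$ and $\la f,\varphi_*\ra=0$.
Let $t_0$ be the largest atom of $\nu^\circ$ at which $f\neq0$.
As $B(t_0,s)=(1-t_0)s$ for $s\le t_0$, the integral in \eqref{eq:T} at $t=t_0$ is a multiple of $\la f,\varphi_*\ra$ and so vanishes.
Therefore $\theta=\Lambda(t_0)$.
On the other hand $B$ is strictly positive definite on finite subsets of $(0,1)$, so by monotonicity of $\Lambda$,
\[
\theta\|f\|^2=\la f,\cT f\ra<\int\Lambda f^2\,\de\nu^\circ\le\Lambda(t_0)\|f\|^2 .
\]
This is a contradiction.

\emph{(b)}
Since $\Lambda-\cT$ is compact and $\nu$ has finitely many atoms, Weyl's theorem shows that the essential spectrum of $\cT$ is $\bigcup_i\Lambda(J_i)$.
This set contains every accumulation point of $\supp\Sigma_*$.
Recall that $\Lambda=\sqrt{\xi''}$ on each $J_i$.
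It remains to prove $\Lambda(J_i)\subseteq\supp\Sigma_*$.
As the support is closed, we need only treat $\theta_0=\Lambda(t_0)$ for interior points $t_0\in J_i$ at which the density of $\nu$ is positive.

Suppose $\theta_0\notin\supp\Sigma_*$.
The functional calculus then provides a real $f\in L^2(\nu^\circ)$ with $(\theta_0-\cT)f=\varphi_*$. Define
\[
\psi(t)=t-\int B(t,s)\sqrt{\xi''(s)}f(s)\,\nu^\circ(\de s),\qquad V(t)=\frac{\xi''(t)}{\theta_0-\Lambda(t)} .
\]
The function $\psi$ is Lipschitz, with $\psi(0)=0$ and $\psi(1)=1$.
The equation for $f$ reads $(\theta_0-\Lambda)f=\sqrt{\xi''}\psi$, and therefore
\begin{equation}
\label{eq:string}
\psi''=\sqrt{\xi''}f\,\nu^\circ=V\psi\,\nu^\circ\qquad\text{on }(0,1).
\end{equation}
By Lemma~\ref{lem:monotone}, $|\theta_0-\Lambda(t)|$ is comparable to $|t-t_0|$ on $T$, and $V>0$ on $T\cap(0,t_0)$.
Since $f$ is square integrable near $t_0$, we must have $\psi(t_0)=0$.
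Multiplying \eqref{eq:string} by $\psi$ and integrating by parts gives
\[
\int_0^{t_0}(\psi')^2\,\de t=-\int_{(0,t_0)}V\psi^2\,\de\nu\le0 ,
\]
so $\psi=0$ on $[0,t_0]$.
As $t_0$ is not an atom of $\nu$, for $t>t_0$ we then have $\psi(t)=\int_{(t_0,t)}(t-s)V(s)\psi(s)\,\nu(\de s)$.
Thus the bounded function $\chi(t)=|\psi(t)|/(t-t_0)$ satisfies
\[
\chi(t)\le C\int_{(t_0,t)}\chi\,\de\nu .
\]
Iterating $n$ times gives $\sup\chi\le(C\nu([0,1)))^n\sup\chi/n!$, so $\chi=0$. This contradicts $\psi(1)=1$.

\emph{(c)}
If $\xi$ is full RSB near $1$, then $1$ lies in some $J_i$ and (b) gives $2\omega\in\cZ$.
Otherwise $t_*=\sup\supp(\nu)<1$.
Then $\cT\le\Lambda(t_*)<\omega$, so $2\omega=z(\omega)\notin\cZ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hankel}]
By Proposition~\ref{prop:moments} and \eqref{eq:Theta-moments}, the approximation holds with
\[
\Delta_k=\det\Big(\int\theta^{i+j-1}\,\Theta(\de\theta)\Big)_{1\le i,j\le k}.
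\]
This is the Gram determinant of $1,\theta,\dots,\theta^{k-1}$ in $L^2(\theta\,\Theta(\de\theta))$.
It is positive if and only if $\supp\Theta$, or equivalently $\cZ$, has at least $k$ points. Now apply Theorem~\ref{thm:singular}.
\end{proof}

\end{document}
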